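\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bal}{\mathrm{bal}}

\title{Auxiliary Agents in the Logics of\\ Promotional and Preventive Marketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Tao proved that two logics of marketing in social networks are complete. Their countermodels contain auxiliary agents that the refuted formula does not mention. This paper asks how many such agents are needed for formulas about $n$ agents. For promotional marketing with arbitrary real budgets, the answer is $2^n$ up to a polynomial factor, although such a formula can set $3^n-2^n$ different prices. For preventive marketing, the answer is $\Theta(2^{n/2})$ if the budgets fall into a bounded number of binary orders of magnitude. The paper also shows that one auxiliary agent per atomic formula of the relevant polarity always suffices. In the worst case, this is exactly optimal for the first logic and optimal up to an additive logarithmic term for the second.
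\end{abstract}

\section{Introduction}

\subsection{Marketing in Social Networks}

In the threshold model of diffusion~\cite{g78}, an agent adopts a product once the pressure from earlier adopters is high enough. Naumov and Tao~\cite{nt16} added marketing to this model. A campaign spends an amount $s(v)\ge 0$ on each agent $v$. If $D$ is the set of adopters so far, then $v$ joins them when
\begin{equation}\label{adoption}
\lambda(v)\cdot s(v)+\sum_{u\in D}w(u,v)\ge\theta(v).
\end{equation}
Here $w(u,v)\ge 0$ is the influence of $u$ on $v$, the number $\theta(v)$ is the threshold of $v$, and the propensity $\lambda(v)$ may have either sign. Similar partial incentives have been studied from the algorithmic point of view by Demaine et al.~\cite{d14} and by Cordasco et al.~\cite{c15}.

Naumov and Tao considered two readings of a statement $A\rhd_p B$. Under the {\em promotional} reading, some campaign of cost at most $p$ lets the product spread from the set $A$ to all of the set $B$. Under the {\em preventive} reading, the product spreads from $A$ to all of $B$ under every campaign of cost at most $p$. They axiomatized both relations by variants of Armstrong's axioms~\cite{a74}. The two systems share Reflexivity ($A\rhd_p B$ for $B\subseteq A$) and Augmentation ($A\rhd_p B\to A\cup C\rhd_p B\cup C$). The promotional system adds the Transitivity axiom
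$$A\rhd_p B\to(B\rhd_q C\to A\rhd_{p+q}C)$$
and coincides with their logic of budget-constrained dependency~\cite{nt15}. The preventive system adds $A\rhd_p B\to(B\rhd_p C\to A\rhd_p C)$ and, for $q\le p$, the axiom $A\rhd_p B\to A\rhd_q B$.

\subsection{Auxiliary Agents}

Consider an unprovable formula about a set $V$ of $n$ {\em named} agents. The completeness theorems of~\cite{nt16} refute it in a network that also has {\em auxiliary} agents outside $V$. The promotional construction adds up to two of them per atomic formula. A full list of prices has one atomic formula for each pair of disjoint sets $A$ and $B\neq\varnothing$, and so it leads to $2(3^n-2^n)$ auxiliary agents. The preventive construction adds up to $2^{n+1}$ agents for each budget that occurs in the formula. In contrast, Azimipour and Naumov~\cite{an16} fix the agents and the influence values in advance, in a setting without marketing, and need an additional axiom.

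We ask how far the two completeness theorems can be strengthened by limiting the number of auxiliary agents. We know of no earlier lower bounds on this number and of no upper bounds better than those just described.

A similar question for minimum cuts is studied under the name of {\em mimicking networks}, introduced by Hagerup, Katajainen, Nishimura, and Ragde~\cite{h98}. Krauthgamer and Rika~\cite{kr12} and Khan, Raghavendra, Tetali, and V\'egh~\cite{k12} obtained exponential lower bounds for such networks by counting real parameters. A social network with $t$ agents has about $t^2$ parameters, so this method suggests that about $3^{n/2}$ agents are needed for promotional marketing. It turns out that neither $3^{n/2}$ nor $3^n$ is the right rate of growth.

\subsection{The Bounds}

By the soundness and completeness theorems of~\cite{nt16}, a formula is unprovable exactly when its negation has a model. We therefore state our results for models of satisfiable formulas. For promotional marketing we prove the following.
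\begin{enumerate}
\item For $n\ge4$, some satisfiable formula requires $\binom{n}{\lfloor n/2\rfloor}$ auxiliary agents. It uses only three budgets, all in the interval $[1/2,2)$.
\item $O(n^{22}2^n)$ auxiliary agents always suffice. In fact, every network can be replaced by one of this size that has exactly the same prices of influence between sets of named agents.
\item A satisfiable formula with $m$ positively occurring atomic formulas has a model with at most $m$ auxiliary agents. For every $m$, some such formula needs all of them.
\end{enumerate}
The second item is the main technical result. We have not tried to optimize the polynomial factor in it.

To state the results for preventive marketing, define the {\em order} of a budget $p>0$ to be $2^{\lfloor\log_2p\rfloor}$ and the order of $0$ to be $0$. For example, integer budgets with at most $\ell$ binary digits have at most $\ell+1$ different orders.
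\begin{enumerate}
\setcounter{enumi}{3}
\item If the budgets of a satisfiable formula have $L$ different orders, then $5L\cdot2^{n/2}$ auxiliary agents suffice. Already for $L=1$, some formulas require $2^{n/2}-n$ of them.
\item A satisfiable formula with $m$ negatively occurring atomic formulas has a model with at most $m$ auxiliary agents. Some such formulas require $m-O(\log m)$ of them.
\end{enumerate}
Thus, for budgets in $[1/2,2)$, the promotional logic needs about the square of the number of agents needed by the preventive logic. We do not determine the rate of growth in $n$ for preventive marketing when $L$ is unrestricted.

Several of our tools are borrowed. The lower bound in item 4 adapts the parameter count of~\cite{k12,kr12}. The other lower bounds are in the spirit of fooling set arguments from communication complexity. Storing a table in the weights between two groups of agents is familiar from the synthesis of threshold circuits by Nechiporuk~\cite{n64} and Lupanov~\cite{l73}. We separate sets by evaluating polynomials, as Kautz and Singleton~\cite{ks64} did, and we use cover-free families~\cite{eff82,ks64}. The pairs of agents that we call tolls generalize the pairs $\alpha_i,\beta_i$ of~\cite{nt16}.

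Section~\ref{networks section} fixes the definitions. Section~\ref{promotional section} deals with promotional marketing and Section~\ref{preventive section} with preventive marketing. Section~\ref{conclusion section} lists what remains open.

\section{Social Networks}\label{networks section}

The first three definitions follow~\cite{nt16}. Throughout the paper, $V$ is a set of $n\ge2$ named agents.

\begin{definition}
A network is a tuple $(\mathcal A,w,\lambda,\theta)$, where $\mathcal A\supseteq V$ is a finite set, $w:\mathcal A^2\to[0,\infty)$, and $\lambda,\theta:\mathcal A\to\mathbb R$. The agents in $\mathcal A\setminus V$ are auxiliary. A spending function is a function $s:\mathcal A\to[0,\infty)$.
\end{definition}

We write $s(E)=\sum_{v\in E}s(v)$, $\|s\|=s(\mathcal A)$, and $w(D,v)=\sum_{u\in D}w(u,v)$. When we describe a network, all influence values that are not mentioned are zero.

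\begin{definition}
For $A\subseteq\mathcal A$, let $A^0_s=A$, and let $A^{k+1}_s$ consist of $A^k_s$ and all agents $v$ that satisfy~(\ref{adoption}) with $D=A^k_s$. Let $A^*_s=\bigcup_kA^k_s$.
\end{definition}

The language $\Phi(V)$ consists of the Boolean combinations of {\em atoms} $A\rhd_pB$, where $A,B\subseteq V$ and the {\em budget} $p$ is a non-negative real number.

\begin{definition}
Under the promotional semantics, $A\rhd_pB$ is true in a network if $B\subseteq A^*_s$ for some $s$ with $\|s\|\le p$. Under the preventive semantics, it is true if $B\subseteq A^*_s$ for all $s$ with $\|s\|\le p$. A model of a formula is a network in which the formula is true.
\end{definition}

An atom of $\phi$ is {\em positive} if it occurs unnegated in the negation normal form of $\phi$, and {\em negative} if it occurs negated there. It can be both. A formula stays true if its true positive atoms stay true and its false negative atoms stay false.

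Next we describe the sets at which diffusion can stop.

\begin{definition}
A set $D\subseteq\mathcal A$ is $s$-stable if $\lambda(v)s(v)+w(D,v)<\theta(v)$ for each $v\in\mathcal A\setminus D$.
\end{definition}

\begin{lemma}\label{stable}
$A^*_s$ is the smallest $s$-stable superset of $A$. If $A\subseteq A'$ and $\lambda(v)s(v)\le\lambda(v)s'(v)$ for all $v\notin A'$, then $A^*_s\subseteq(A')^*_{s'}$.
\end{lemma}
\begin{proof}
The chain $A^k_s$ is eventually constant, so $A^*_s$ is $s$-stable. Since $w$ is non-negative, induction on $k$ shows that each $s$-stable superset of $A$ contains $A^k_s$. Under the assumptions of the second claim, $(A')^*_{s'}$ is such a superset.
\end{proof}

By listing the agents of $A^*_s\setminus A$ round by round, we can view diffusion as a {\em run} in which agents adopt one at a time. Each listed agent satisfies~(\ref{adoption}), where $D$ consists of $A$ and the agents listed earlier.

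A {\em gate} is an agent with propensity $0$ that receives influence $1$ from each of its {\em inputs}. With threshold $a$, it adopts when at least $a$ inputs have adopted, whatever the spending is. In particular, there are AND gates and OR gates with any number of inputs. An AND gate without inputs always adopts.

\section{Promotional Marketing}\label{promotional section}

This section uses the promotional semantics.

\subsection{Prices}

\begin{definition}
For a given network and $A,B\subseteq V$, the price $c(A,B)$ is the minimum of $\|s\|$ over all $s$ such that $B\subseteq A^*_s$. It is $\infty$ if there is no such $s$.
\end{definition}

The minimum is attained. Indeed, there are finitely many sequences of distinct agents, and the condition that a given sequence can adopt in the listed order is a system of non-strict linear inequalities in $s$. Hence $A\rhd_pB$ is true if and only if $c(A,B)\le p$. We write $c(A,b)$ for $c(A,\{b\})$.

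\begin{lemma}\label{prices}
The prices of any network have the following properties.
\begin{enumerate}
\item If $A\subseteq A'$ and $B'\subseteq A'\cup B$, then $c(A',B')\le c(A,B)$.
\item If $A_j\subseteq X\cup B_1\cup\dots\cup B_{j-1}$ for $1\le j\le k$, then
$$c(X,X\cup B_1\cup\dots\cup B_k)\le\sum_{j=1}^kc(A_j,B_j).$$
\item $\max_{b\in B}c(A,b)\le c(A,B)\le\sum_{b\in B}c(A,b)$ for non-empty $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the soundness of the three promotional axioms~\cite[Theorem~1]{nt16}. For item 1, Augmentation turns $A\rhd_pB$ into $A'\rhd_pA'\cup B$, and then Reflexivity and Transitivity give $A'\rhd_pB'$. For item 2, let $X_j=X\cup B_1\cup\dots\cup B_j$. Then $c(X_{j-1},X_j)\le c(A_j,B_j)$ by item 1, and Transitivity applies. Item 3 follows from the first two.
\end{proof}

\subsection{Lower Bound}

If two campaigns pay the same agent, then a marketer who runs both can save money by paying this agent only once. A formula can forbid such savings.

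\begin{theorem}\label{promotional lower}
Let $n\ge4$ and $1\le m\le\binom n{\lfloor n/2\rfloor}$. There is a satisfiable formula in $\Phi(V)$ with $m$ positive atoms and three budgets, all in $[1/2,2)$, such that each of its models has at least $m$ auxiliary agents.
\end{theorem}
\begin{proof}
Choose distinct sets $B_1,\dots,B_m\subseteq V$ of size $\lfloor n/2\rfloor\ge2$ and let $\epsilon=1/(n+m+1)$. Take the conjunction of the formulas
\begin{align}
&\varnothing\rhd_1B_i&&\text{for all }i,\label{pl1}\\
&\neg(\{b\}\rhd_{1-\epsilon}B_i)&&\text{for all }i\text{ and all }b\in V,\label{pl2}\\
&\neg(\varnothing\rhd_{2-\epsilon}B_i\cup B_j)&&\text{for all }i\ne j.\label{pl3}
\end{align}
To satisfy it, add agents $\gamma_1,\dots,\gamma_m$ with propensity $1$ and threshold $1$, and make each $b\in V$ the OR gate of those $\gamma_i$ for which $b\in B_i$. A budget below $1$ wins none of the agents $\gamma_i$, and a budget below $2$ wins at most one.

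Now suppose that some model has fewer than $m$ auxiliary agents. Let $s_i$ witness~(\ref{pl1}). By Lemma~\ref{stable}, we can assume that $s_i$ vanishes on agents with non-positive propensity.

Let $b\in V$. By the same lemma, $B_i$ is still reached if we start from $\{b\}$ and cancel the spending on $b$. Thus $\|s_i\|-s_i(b)>1-\epsilon$ by~(\ref{pl2}). It follows that $s_i(b)<\epsilon$ and $\|s_i\|>(n+m)\epsilon$. There are fewer than $n+m$ agents, so $s_i(v_i)\ge\epsilon$ for some agent $v_i$, and $v_i$ must be auxiliary.

By the pigeonhole principle, $v_i=v_j$ for some $i\neq j$. The pointwise maximum $s$ of $s_i$ and $s_j$ then has $\|s\|\le2-\epsilon$. By Lemma~\ref{stable}, $B_i\cup B_j\subseteq\varnothing^*_s$, which contradicts~(\ref{pl3}).
\end{proof}

As a function of $m$, this bound is exact. To see this, it is enough to merge the two agents that~\cite{nt16} assigns to an atom.

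\begin{theorem}\label{promotional atoms}
Each satisfiable formula in $\Phi(V)$ with $m$ positive atoms has a model with at most $m$ auxiliary agents.
\end{theorem}
\begin{proof}
Let $N$ be a model with prices $c$, and let $M$ exceed all budgets in the formula. We build a network $N'$. For each positive atom $A_i\rhd_{p_i}B_i$ true in $N$, it has an agent $\gamma_i$ with propensity $1$, threshold $p_i+M|A_i|$, and influence $M$ from each member of $A_i$. Each $b\in V$ is the OR gate of those $\gamma_i$ for which $b\in B_i$. Spending $p_i$ on $\gamma_i$ shows that $A_i\rhd_{p_i}B_i$ is true in $N'$.

Suppose that $B\subseteq A^*_s$ in $N'$ and $\|s\|<M$. In a run, $\gamma_i$ can adopt only after all of $A_i$, and only if $s(\gamma_i)\ge p_i$. Apply Lemma~\ref{prices} to the pairs $(A_i,B_i)$ in the order in which the agents $\gamma_i$ adopt. This gives $c(A,B)\le\|s\|$. Hence each atom of the formula that is false in $N$ is false in $N'$.
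\end{proof}

\subsection{Compressed Network}

The remainder of Section~\ref{promotional section} shows that Theorem~\ref{promotional lower} is also nearly optimal as a function of $n$.

\begin{theorem}\label{compression}
For every network $N$ there is a network $N'$ with $O(n^{22}2^n)$ auxiliary agents that has the same prices as $N$. In particular, $N$ and $N'$ satisfy the same formulas of $\Phi(V)$.
\end{theorem}

From now on, $c$ denotes the prices of $N$, and $V=\{0,\dots,n-1\}$.

Informally, a marketer in $N'$ who has $A$ and wants $B$ first buys a {\em key} labeled by $C=A\cup B$. She then pays the rest of the price to agents labeled by $B$. There are only $2^n$ labels of each kind, and the $3^n-2^n$ prices are stored in the influence of the keys on the agents labeled by $B$. The difficulty is that influence adds up, so a second key yields a discount. We split the payment into many {\em instalments}, of which a second key affects very few. We also sell a key only to a marketer who holds {\em tickets} showing which set $A$ she has. As a result, any discount forces her to waste a key or a ticket, and this costs more than she gains.

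For this to work, the fee for a key must be comparable to $c(A,B)$, and prices can have exponentially many magnitudes. We handle this with the following closures.

\begin{definition}
For $\tau>0$, a set $R\subseteq V$ is $\tau$-closed if $c(R,b)>\tau$ for all $b\in V\setminus R$. Let $\cl_\tau(A)$ be the smallest $\tau$-closed superset of $A$.
\end{definition}

This set exists because $V$ is $\tau$-closed and, by item 1 of Lemma~\ref{prices}, so is any intersection of $\tau$-closed sets.

\begin{lemma}\label{closure}
The closures have the following properties.
\begin{enumerate}
\item If $c(A,B)\le\tau$, then $B\subseteq\cl_\tau(A)$.
\item $c(A,\cl_\tau(A))\le n\tau$.
\item There are at most $(n+1)2^n$ pairs $(Y,R)$ such that $R=\cl_\tau(Y)$ for some $\tau>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because $c(\cl_\tau(A),b)\le c(A,B)$ for $b\in B$. For item 2, start with $A$ and keep adding an agent whose price from the current set is at most $\tau$. After at most $n$ additions the set is $\tau$-closed, so it contains $\cl_\tau(A)$, and Lemma~\ref{prices} applies. For item 3, note that $\cl_\tau(Y)$ grows with $\tau$. For fixed $Y$ it therefore takes at most $n+1$ values.
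\end{proof}

Let $\kappa=\lceil\log_2(8n)\rceil$.

\begin{definition}\label{rule}
A rule is a pair $(A,B)$ of disjoint subsets of $V$ such that $0<c(A,B)<\infty$. Its level is the number $\tau=2^e$, where $e\in\mathbb Z$ and $\tau/2<c(A,B)\le\tau$. Its type is the triple $(\cl_\tau(A),\ e\bmod\kappa,\ |A|)$. Its balance is
$$\bal(A,B)=c(A,B)-(|A|+1)\frac{\tau}{4n}.$$
\end{definition}

Since $|A|+1\le n$, a rule of level $\tau$ satisfies
\begin{equation}\label{balance}
\tau/4\le\bal(A,B)\le\tau.
\end{equation}
The {\em levels of a type} $g$ are the levels of the rules of that type. Two distinct levels of $g$ differ by a factor of at least $2^\kappa\ge8n$. We write
$$\mathcal C_g(B)=\{A\cup B\mid(A,B)\text{ is a rule of type }g\}.$$
Each member of $\mathcal C_g(B)$ contains $B$. By Lemma~\ref{closure}, if $g=(R,r,a)$, then each member is a subset of $R$.

In $N'$, money has an effect only through the following device.

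\begin{definition}
Let $\pi(D)=\pi_0-\sum_{u\in D}d(u)$, where $d$ is a non-negative function on agents, and let $G$ be a condition computed by gates. A toll with guard $G$ and charge $\pi$ is the AND gate of $G$ and a new agent $\alpha$ with $\lambda(\alpha)=1$, $\theta(\alpha)=\pi_0$, and $w(u,\alpha)=d(u)$. The payment to the toll is $s(\alpha)$.
\end{definition}

As $D$ grows, a true guard stays true and the charge does not increase. Consider a run that starts from a subset of $V$, and let $D$ be the set of adopters at any moment. If a toll belongs to $D$, then its guard holds on $D$ and its payment is at least $\pi(D)$. Conversely, if the guard holds on $D$ and the payment is at least $\pi(D)$, then the toll eventually adopts.

Fix a prime $q$ with $100n^9\le q\le200n^9$. For $C\subseteq V$, let $h_C(x)=\sum_{i\in C}x^i$, a polynomial over $\mathbb F_q$. If $C\ne C'$, then $h_C$ and $h_{C'}$ agree at fewer than $n$ points. Let $\Theta$ be an upper bound on all levels.

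\begin{definition}\label{compressed}
The network $N'$ consists of the following agents, together with the agents needed to implement the tolls and their guards.
\begin{enumerate}
\item For each $A\subseteq V$, the AND gate $\mu_A$ of the members of $A$.

\item For each type $g$ with levels $\sigma_1<\dots<\sigma_z$ and each $i\le z$, the OR gate $f_{g,\sigma_i}$ of all $\mu_A$ such that some rule $(A,B)$ of type $g$ has level at most $\sigma_i$. We write $f_g$ for $f_{g,\sigma_z}$. The fee of type $g$ is the charge
$$\pi_g(D)=\frac1{4n}\Big(\sigma_z-\sum_{i<z,\ f_{g,\sigma_i}\in D}(\sigma_{i+1}-\sigma_i)\Big).$$

\item For each type $g=(R,r,a)$ and each $C\in\bigcup_B\mathcal C_g(B)$:
\begin{itemize}
\item for each $i\in C$, a ticket $t_{g,C,i}$, which is a toll with charge $\pi_g$ whose guard requires the named agent $i$;
\item a key $u_{g,C}$, which is a toll with charge $\pi_g$ whose guard requires $f_g$ and at least $a$ of the tickets $t_{g,C,i}$;
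\item for each $i\in V$, a gate $e_{g,C,i}$ that computes $u_{g,C}\wedge t_{g,C,i}$ if $i\in C$, and $u_{g,C}$ otherwise.
\end{itemize}

\item For each $g$ and $B$ with $\mathcal C_g(B)\ne\varnothing$ and all $x,y\in\mathbb F_q$, an instalment $v_{g,B,x,y}$. With $\mathcal C=\{C\in\mathcal C_g(B)\mid h_C(x)=y\}$, this is the toll with guard
$$\bigvee_{C\in\mathcal C}u_{g,C}\ \wedge\bigwedge_{i\in V\setminus B}\ \bigvee_{C\in\mathcal C}e_{g,C,i}$$
and charge
$$\Theta-\sum_{C\in\mathcal C,\ u_{g,C}\in D}\Big(\Theta-\frac{\bal(C\setminus B,B)}q\Big).$$

\item For the same $g$ and $B$, the gate $o_{g,B}=\bigwedge_x\bigvee_yv_{g,B,x,y}$, with one OR gate for each $x$.

\item The named agents. Call the gates $o_{g,B}$ and $\mu_A$ outlets. Outlet $o_{g,B}$ delivers the set $B$, and outlet $\mu_A$ delivers the set $\{b\in V\mid c(A,b)=0\}$. Each $b\in V$ is the OR gate of the outlets that deliver a set containing $b$.
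\end{enumerate}
\end{definition}

\begin{lemma}\label{size}
$N'$ has $O(n^{22}2^n)$ agents.
\end{lemma}
\begin{proof}
Let $(A,B)$ be a rule of level $\tau$ and type $(R,r,a)$. Both $A\cup B$ and $R\setminus B$ lie between $A$ and $R=\cl_\tau(A)$, so both have $\tau$-closure $R$. Also, $R$ and $R\setminus B$ determine $B$. By item 3 of Lemma~\ref{closure}, the rules give at most $(n+1)2^n$ pairs $(R,A\cup B)$ and at most as many pairs $(R,B)$. There are at most $\kappa n$ choices of $(r,a)$. Thus there are $O(\kappa n^22^n)$ pairs $(g,C)$ in item 3 of Definition~\ref{compressed}, each using $O(n)$ agents. The same bound holds for the pairs $(g,B)$ in items 4 and 5, each using $O(nq^2)=O(n^{19})$ agents.

It remains to count the gates $f_{g,\tau}$. The type of a rule $(A,B)$ is determined by $A$ and the level. By item 3 of Lemma~\ref{prices}, $c(A,b)\le c(A,B)\le n\cdot c(A,b)$ for some $b\in B$. So each $A$ occurs with at most $n(\log_2n+2)$ levels, and there are $O(n^22^n)$ such gates.
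\end{proof}

We first check that nothing is more expensive in $N'$ than in $N$.

\begin{lemma}\label{honest}
If $c(A,B)<\infty$, then $B\subseteq A^*_s$ in $N'$ for some $s$ with $\|s\|=c(A,B)$.
\end{lemma}
\begin{proof}
Since $c(A,B)=c(A,B\setminus A)$, we can assume that $A$ and $B$ are disjoint. If $c(A,B)=0$, then $\mu_A$ delivers a superset of $B$ for free. Otherwise, $(A,B)$ is a rule of some type $g$ and level $\tau$. Let $C=A\cup B$. Pay $\tau/(4n)$ to the key $u_{g,C}$ and to each ticket $t_{g,C,i}$ with $i\in A$. Pay $\bal(A,B)/q$ to $v_{g,B,x,h_C(x)}$ for each $x\in\mathbb F_q$. The total is $c(A,B)$.

Starting from $A$, the gate $\mu_A$ adopts, and so do all gates $f_{g,\sigma}$ with $\sigma\ge\tau$. The fee of type $g$ is then at most $\tau/(4n)$. Hence the paid tickets and the key adopt, followed by $e_{g,C,i}$ for all $i\notin B$. Now each paid instalment has a true guard and a charge of at most $\bal(A,B)/q$. Therefore these instalments adopt, then $o_{g,B}$, and then all of $B$.
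\end{proof}

\subsection{Absence of Discounts}

We now show that nothing is cheaper in $N'$ than in $N$. Fix a set $X_0\subseteq V$, a spending function $s$ for $N'$, and a run from $X_0$.

Call an outlet {\em useful} if it adopts in this run and the set that it delivers is not covered by $X_0$ and the sets delivered by earlier outlets. Let $B_1,\dots,B_k$ be the sets delivered by the useful outlets, in order, and let $X_j=X_{j-1}\cup B_j$. Then $k\le n$ and $(X_0)^*_s\cap V=X_k$. We refer to the adoption of the $j$-th useful outlet as {\em step} $j$, and we let $D_j$ be the set of all adopters just before it. Note that $D_j\cap V\subseteq X_{j-1}$. Put $c_j=c(X_{j-1},B_j)$. Our goal is to prove that $c(X_0,X_k)\le\|s\|$.

Step $j$ is {\em free} if its outlet is a gate $\mu_A$. Then $A\subseteq X_{j-1}$, and so $c_j=0$ by Lemma~\ref{prices}.

Otherwise, the outlet is $o_{g,B_j}$ for some $g$, which we call the type of the step. Let
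$$\mathcal K_j=\{C\in\mathcal C_g(B_j)\mid u_{g,C}\in D_j\}.$$
The guards of the instalments show that $\mathcal K_j\ne\varnothing$. The guards of the keys then show that $f_g\in D_j$. Let $\tau_j$ be the least level $\tau$ of $g$ such that $f_{g,\tau}\in D_j$.

\begin{lemma}\label{scale}
If step $j$ has type $g=(R,r,a)$, then $c(X_{j-1},R)\le n\tau_j$, and each ticket or key of type $g$ in $D_j$ is paid at least $\tau_j/(4n)$.
\end{lemma}
\begin{proof}
Since $f_{g,\tau_j}\in D_j$, some rule $(A,B)$ of type $g$ and level $\tau\le\tau_j$ has $A\subseteq X_{j-1}$. As $R=\cl_\tau(A)$, the first claim follows from Lemmas~\ref{prices} and~\ref{closure}. The second claim holds because $\pi_g(D_j)\ge\tau_j/(4n)$.
\end{proof}

A step that is not free is {\em crowded} if $|\mathcal K_j|>5n^3$, and {\em regular} otherwise. The next lemma says that a regular step pays almost the full balance of a rule that is really available. Let $\epsilon=1/(4n^2)$. For a regular step $j$, put $\epsilon_j=0$ if $|\mathcal K_j|=1$ and $\epsilon_j=\epsilon$ otherwise.

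\begin{lemma}\label{decode}
For each regular step $j$ of type $g$ there is a set $C_j\in\mathcal K_j$ such that, with $A_j=C_j\setminus B_j$,
\begin{enumerate}
\item $t_{g,C_j,i}\in D_j$ for all $i\in A_j$, and hence $A_j\subseteq X_{j-1}$;
\item the instalments $v_{g,B_j,x,y}$ are paid at least $(1-\epsilon_j)\bal(A_j,B_j)$ in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $x\in\mathbb F_q$ good if the values $h_C(x)$ for $C\in\mathcal K_j$ are pairwise distinct. If $|\mathcal K_j|=1$, then every $x$ is good. In any case, at most $n(5n^3)^2\le\epsilon q$ points are not good. So at least $(1-\epsilon_j)q$ points are good.

For each good $x$, choose $y$ such that $v_{g,B_j,x,y}\in D_j$. This is possible because $o_{g,B_j}$ adopts at step $j$. By the first part of the guard of this instalment, $h_C(x)=y$ for some $C\in\mathcal K_j$. Since $x$ is good, there is only one such set, which we denote by $C(x)$. A gate $e_{g,C,i}$ can be in $D_j$ only if $u_{g,C}$ is. Thus the second part of the guard gives $e_{g,C(x),i}\in D_j$ for all $i\notin B_j$. Hence $t_{g,C(x),i}\in D_j$ for all $i\in C(x)\setminus B_j$. Moreover, the charge of this instalment on $D_j$ is exactly $\bal(C(x)\setminus B_j,B_j)/q$.

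Let $C_j$ be a set $C(x)$ for which this balance is the smallest.
\end{proof}

The {\em bundle} of a regular step $j$ of type $g=(R,r,a)$ consists of the key $u_{g,C_j}$, the $a$ tickets $t_{g,C_j,i}$ with $i\in A_j$, and all instalments $v_{g,B_j,x,y}$. Free and crowded steps have empty bundles. Let $P_j$ be the total payment to the bundle of step $j$.

Each of the sets $B_j$ and $C_j$ is contained in $X_j$ but not in $X_{j-1}$. So the sets $B_j$ are pairwise distinct, and so are the sets $C_j$. Therefore the bundles are pairwise disjoint. Let
$$W=\|s\|-\sum_jP_j\ge0$$
be the amount spent outside the bundles.

A bundle nearly pays for its own step. We will also need to apply a bundle ahead of its time, so we state this fact for two steps.

\begin{lemma}\label{bundle}
Let $j$ and $l$ be regular steps of the same type, possibly equal. If the key and all tickets of the bundle of step $l$ belong to $D_j$, then $A_l\subseteq X_{j-1}$ and
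$$c(X_{j-1},B_l)\le P_l+\epsilon_l\tau_j.$$
\end{lemma}
\begin{proof}
The guards of the tickets give $A_l\subseteq X_{j-1}$. Let $(R,r,a)$ be the common type and let $\tau$ be the level of the rule $(A_l,B_l)$. By Lemmas~\ref{scale} and~\ref{decode},
$$P_l\ge(a+1)\frac{\tau_j}{4n}+(1-\epsilon_l)\bal(A_l,B_l).$$

\noindent{\em Case I:} $\tau\le\tau_j$. By Definition~\ref{rule} and~(\ref{balance}),
$$P_l\ge c(A_l,B_l)-\epsilon_l\tau\ge c(X_{j-1},B_l)-\epsilon_l\tau_j.$$

\noindent{\em Case II:} $\tau>\tau_j$. Both numbers are levels of the same type, so $\tau\ge8n\tau_j$. By~(\ref{balance}), Lemma~\ref{scale}, and the inclusion $B_l\subseteq R$,
$$P_l\ge\tfrac12\bal(A_l,B_l)\ge\tau/8\ge n\tau_j\ge c(X_{j-1},B_l).$$
\end{proof}

\begin{lemma}\label{no discount}
$c(X_0,X_k)\le\|s\|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{prices}, $c(X_0,X_k)\le\sum_ic_i$. If $c_i\le P_i$ for all $i$, then we are done. Otherwise, choose a step $j$ for which the deficit $d=c_j-P_j>0$ is the largest. Then
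$$c(X_0,X_k)\le\sum_iP_i+nd,$$
so we are also done if $W\ge nd$. Step $j$ is not free, because $c_j>0$. Let $g=(R,r,a)$ be its type.

Suppose first that step $j$ is crowded. By Lemma~\ref{scale}, $d=c_j\le n\tau_j$. The set $D_j$ contains more than $5n^3$ keys of type $g$, and at most $n$ keys lie in bundles. By the same lemma,
$$W\ge4n^3\cdot\frac{\tau_j}{4n}=n^2\tau_j\ge nd.$$

Suppose now that step $j$ is regular. Lemma~\ref{bundle} with $l=j$ gives $0<d\le\epsilon_j\tau_j$. Hence $|\mathcal K_j|\ge2$ and
\begin{equation}\label{deficit}
nd\le n\epsilon\tau_j=\frac{\tau_j}{4n}.
\end{equation}
Choose $C\in\mathcal K_j\setminus\{C_j\}$. The key $u_{g,C}$ belongs to $D_j$. By its guard, we can choose $a$ tickets $t_{g,C,i}$ that belong to $D_j$ as well. Consider these $a+1$ tolls.

\noindent{\em Case I:} one of them lies in no bundle. Then $W\ge\tau_j/(4n)\ge nd$ by Lemma~\ref{scale} and~(\ref{deficit}).

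\noindent{\em Case II:} all of them lie in bundles. Then $C=C_l$ for exactly one regular step $l$. This step has type $g$ and differs from $j$, and all $a+1$ tolls lie in its bundle. That bundle has exactly $a$ tickets, so Lemma~\ref{bundle} applies to $j$ and $l$. It gives $A_l\subseteq X_{j-1}$ and $c(X_{j-1},B_l)\le P_l+\epsilon\tau_j$.

Since $C_l\in\mathcal C_g(B_j)$, we have $B_j\subseteq C_l\subseteq X_l$. As $B_j\not\subseteq X_{j-1}$, it follows that $l>j$. Moreover,
$$B_j\subseteq A_l\cup B_l\subseteq X_{j-1}\cup B_l.$$
In other words, step $j$ is unnecessary if step $l$ is taken in its place. In the sequence of pairs $(X_{i-1},B_i)$, replace the $j$-th pair by $(X_{j-1},B_l)$ and delete the $l$-th pair. The new sequence still satisfies the assumption of item 2 of Lemma~\ref{prices} and still produces $X_k$. Using $c_i\le P_i+d\le P_i+\epsilon\tau_j$, we obtain
\begin{align*}
c(X_0,X_k)&\le c(X_{j-1},B_l)+\sum_{i\ne j,l}c_i\\
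&\le\sum_{i\ne j}P_i+n\epsilon\tau_j=\sum_{i\ne j}P_i+\frac{\tau_j}{4n}.
\end{align*}
The bundle of step $j$ contains a key, so $P_j\ge\tau_j/(4n)$ by Lemma~\ref{scale}. Therefore, $c(X_0,X_k)\le\sum_iP_i\le\|s\|$.
\end{proof}

If $B\subseteq V$ and $B\subseteq(X_0)^*_s$ in $N'$, then $B\subseteq X_k$, and so $c(X_0,B)\le\|s\|$ by Lemma~\ref{no discount}. Together with Lemmas~\ref{size} and~\ref{honest}, this proves Theorem~\ref{compression}.

\section{Preventive Marketing}\label{preventive section}

This section uses the preventive semantics.

\subsection{Barriers}

A preventive campaign is described by the set of named agents that it keeps from adopting. These sets play the role of the complements of the closures $A^+_p$ in~\cite{nt16}.

\begin{definition}
Let $P$ be a finite non-empty set of budgets. A barrier system over $P$ is a family of non-empty sets $Z\subseteq V$, called barriers, each with a cost $p(Z)\in P$. The system refutes $A\rhd_pB$ if some barrier $Z$ satisfies $p(Z)\le p$, $Z\cap A=\varnothing$, and $Z\cap B\ne\varnothing$. A network implements the system if, among the atoms with budgets in $P$, the false ones are exactly the refuted ones.
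\end{definition}

\begin{lemma}\label{barriers}
Let $\phi$ be a satisfiable formula with $m$ negative atoms and with set of budgets $P$. There is a barrier system over $P$ with at most $m$ barriers such that each network implementing it is a model of $\phi$.
\end{lemma}
\begin{proof}
Let $N$ be a model of $\phi$. For each negative atom $A\rhd_pB$ that is false in $N$, choose $s$ such that $\|s\|\le p$ and $B\not\subseteq A^*_s$. Make $Z=V\setminus A^*_s$ a barrier of cost $p$. If the same set arises several times, keep the lowest cost. The system refutes every negative atom that is false in $N$.

Conversely, suppose that a barrier $Z$, obtained with its lowest cost from $A$ and $s$, refutes $A'\rhd_{p'}B'$. Then $\|s\|\le p'$ and $A'\subseteq A^*_s$. By Lemma~\ref{stable}, $(A')^*_s$ is disjoint from $Z$, so the atom is false in $N$. Hence the atoms of $\phi$ that are true in $N$ stay true in any implementation.
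\end{proof}

\begin{lemma}\label{criterion}
A network implements a barrier system over $P$ if the following two conditions hold.
\begin{enumerate}
\item For each barrier $Z$ there are $s$ and an $s$-stable set $D$ such that $\|s\|=p(Z)$ and $V\setminus D=Z$.
\item If $\|s\|\le p\in P$, the set $D$ is $s$-stable, and $b\in V\setminus D$, then some barrier $Z$ satisfies $b\in Z\subseteq V\setminus D$ and $p(Z)\le p$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{stable}, condition 1 makes each refuted atom false. If $A\rhd_pB$ is false, witnessed by $s$, then apply condition 2 to $D=A^*_s$ and any $b\in B\setminus D$.
\end{proof}

\subsection{Upper Bounds}

\begin{theorem}\label{preventive upper}
Let $\phi\in\Phi(V)$ be a satisfiable formula with $m$ negative atoms whose budgets have $L$ different orders. Then $\phi$ has a model with at most
$$\min\{m,\ 2^n-1,\ 5L\cdot2^{n/2}\}$$
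auxiliary agents.
\end{theorem}

A barrier system has at most $2^n-1$ barriers, so the theorem follows from Lemma~\ref{barriers} and the next two lemmas. In both of them, $\eta>0$ is such that distinct members of $P$ differ by more than $2\eta$. The first construction is a trimmed version of the one in~\cite{nt16}.

\begin{lemma}\label{one per barrier}
Each barrier system is implemented by a network with one auxiliary agent per barrier.
\end{lemma}
\begin{proof}
Let $M=\max P+\eta$. For each barrier $Z$, add an agent $\gamma_Z$ with propensity $-1$, threshold $\eta-p(Z)$, and influence $M$ from each member of $Z$. Make each $b\in V$ the AND gate of those $\gamma_Z$ for which $b\in Z$. For $\gamma_Z\notin D$, the stability inequality reads
$$s(\gamma_Z)>p(Z)-\eta+M|Z\cap D|.$$
For condition 1 of Lemma~\ref{criterion}, spend $p(Z)$ on $\gamma_Z$ and let $D$ be the complement of $Z\cup\{\gamma_Z\}$. For condition 2, note that the AND gate $b$ has an input $\gamma_Z\notin D$. Since $s(\gamma_Z)\le p$, the inequality forces $Z\cap D=\varnothing$ and $p>p(Z)-\eta$. Hence $p\ge p(Z)$.
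\end{proof}

The second construction places the barriers of one order in a table. The marketer selects a barrier by paying for its row and its column. A second row may lower the cost of a column, but two rows already cost as much as any barrier in the table.

\begin{lemma}\label{table}
A barrier system whose costs have at most $L$ different orders is implemented by a network with at most $5L\cdot2^{n/2}$ auxiliary agents.
\end{lemma}
\begin{proof}
Split $V$ into sets $V_1$ and $V_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. We build a separate table for each order $\sigma$ and omit $\sigma$ from the names of its agents. Call $Y\subseteq V_1$ and $T\subseteq V_2$ {\em partners} if $Y\cup T$ is a barrier whose cost has order $\sigma$. Put $\delta(Y,T)=2\sigma-p(Y\cup T)\in[0,\sigma]$ for partners, and $\delta(Y,T)=0$ otherwise. Let $M$ be the sum of $\max P+\eta$ and all values of $\delta$ in all tables. For all $Y\subseteq V_1$ and $T\subseteq V_2$, the table contains:
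\begin{enumerate}
\item a row $\alpha_Y$ with propensity $-1$, threshold $\eta-\sigma$, and influence $M$ from each member of $Y\cup\{\alpha'_Y\}$;
\item a column $\beta_T$ with propensity $-1$, threshold $\eta-\sigma+\sum_Y\delta(Y,T)$, influence $M$ from each member of $T\cup\{\beta'_T\}$, and influence $\delta(Y,T)$ from each row $\alpha_Y$;
\item the AND gate $\alpha'_Y$ of the columns of all partners of $Y$, and the AND gate $\beta'_T$ of the rows of all partners of $T$.
\end{enumerate}
Each $b\in V$ is the AND gate of all rows $\alpha_Y$ with $b\in Y$ and all columns $\beta_T$ with $b\in T$, taken from all tables. A table has $2(2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil})<5\cdot2^{n/2}$ agents.

For a row or a column outside $D$, the stability inequalities are
\begin{align}
s(\alpha_Y)&>\sigma-\eta+M\,|D\cap(Y\cup\{\alpha'_Y\})|,\label{row}\\
s(\beta_T)&>\sigma-\eta-\sum_{Y:\ \alpha_Y\notin D}\delta(Y,T)+M\,|D\cap(T\cup\{\beta'_T\})|.\label{column}
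\end{align}

We check the conditions of Lemma~\ref{criterion}. Let $Z=Y\cup T$ be a barrier whose cost has order $\sigma$. Spend $\sigma$ on $\alpha_Y$ and $\sigma-\delta(Y,T)$ on $\beta_T$. The total is $p(Z)$, and the complement of $Z\cup\{\alpha_Y,\alpha'_Y,\beta_T,\beta'_T\}$ is stable. This is condition 1.

Let $s$, $p$, $D$, and $b$ be as in condition 2. By the choice of $M$, the last terms of~(\ref{row}) and~(\ref{column}) vanish for all rows and columns outside $D$. The AND gate $b$ has an input outside $D$, which is a row or a column of some table. The primed gate of this input is then outside $D$, and hence so is one of the inputs of that gate. We obtain partners $Y$ and $T$ such that $\alpha_Y,\beta_T\notin D$ and $b\in Y\cup T$. The barrier $Z=Y\cup T$ is disjoint from $D$, again because the last terms vanish.

If another row of the same table is outside $D$, then~(\ref{row}) gives
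$$p>2\sigma-2\eta\ge p(Z)-2\eta.$$
Otherwise,~(\ref{row}) and~(\ref{column}) give
$$p>2\sigma-\delta(Y,T)-2\eta=p(Z)-2\eta.$$
In both cases, $p\ge p(Z)$ by the choice of $\eta$.
\end{proof}

\subsection{Lower Bounds}

We first show that, for bounded $L$, the last bound in Theorem~\ref{preventive upper} is optimal up to a constant factor.

\begin{theorem}\label{preventive dimension}
For each $n\ge2$ there is a satisfiable formula in $\Phi(V)$, with rational budgets in the interval $(1,2)$, such that each of its models has at least $2^{n/2}-n$ auxiliary agents.
\end{theorem}
\begin{proof}
Consider real vectors indexed by the $2^n-1$ proper subsets $C$ of $V$. Let $H$ be the union of all subspaces spanned by fewer than $2^n-1$ vectors with entries in $\{-1,0,1\}$. This is a finite union of proper subspaces, so it is closed and has empty interior. Thus there are rational numbers
$$1+\frac{|C|}n<p_C<p'_C<1+\frac{|C|+1}n$$
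such that the box $\prod_C[p_C,p'_C]$ is disjoint from $H$. Take the formula
$$\bigwedge_{C\subsetneq V}\big((C\rhd_{p_C}V)\wedge\neg(C\rhd_{p'_C}V)\big).$$
Make each set $V\setminus C$ a barrier of cost $p'_C$. This system refutes $C\rhd_{p'_C}V$. It does not refute $C\rhd_{p_C}V$, because $p'_{C'}>p_C$ whenever $C\subseteq C'$. By Lemma~\ref{one per barrier}, the formula is satisfiable.

Consider a model with $t$ agents in total. Let $d_C$ be the infimum of $\|s\|$ over all $s$ such that $V\not\subseteq C^*_s$. Then $p_C\le d_C\le p'_C$, so the vector $d$ is not in $H$.

By Lemma~\ref{stable}, $V\not\subseteq C^*_s$ if and only if some $s$-stable set $D$ contains $C$ but not all of $V$. Suppose that a set $D$ is stable for some spending function. Then each agent $v\notin D$ with $w(D,v)\ge\theta(v)$ has negative propensity, and the infimum of the cost of making $D$ stable is
$$\sum_{v\notin D,\ w(D,v)\ge\theta(v)}\frac{w(D,v)-\theta(v)}{|\lambda(v)|}.$$
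There are finitely many sets $D$, so each $d_C$ equals one of these sums. Hence each $d_C$ is a combination, with coefficients in $\{-1,0,1\}$, of the numbers $\theta(v)/|\lambda(v)|$ and $w(u,v)/|\lambda(v)|$, where $\lambda(v)<0$ and $u\ne v$. There are at most $t^2$ such numbers. Thus $d$ lies in the span of at most $t^2$ vectors with entries in $\{-1,0,1\}$.

Since $d\notin H$, we have $t^2\ge2^n-1$. Equality is impossible because $2^n-1\equiv3\pmod4$. Therefore, $t\ge2^{n/2}$.
\end{proof}

Lemma~\ref{table} saves agents by sharing them among barriers of similar cost. When the costs grow geometrically, such sharing can be ruled out. This makes the first bound in Theorem~\ref{preventive upper} nearly exact.

\begin{theorem}\label{preventive atoms}
Let $m\ge2$ and $n=\lceil16\log_2m\rceil$. There is a satisfiable formula in $\Phi(V)$ with $m$ negative atoms such that each of its models has at least $m-n$ auxiliary agents.
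\end{theorem}
\begin{proof}
There are sets $Z_1,\dots,Z_m\subseteq V$ such that $Z_k\not\subseteq Z_i\cup Z_j$ whenever $k\notin\{i,j\}$, where $i=j$ is allowed. Indeed, independent uniformly random subsets violate this condition with probability at most $m^3(7/8)^n<1$. Let $C_j=V\setminus Z_j$ and $p_j=2^j-1$. Take the conjunction of the formulas
\begin{align}
&\neg(C_j\rhd_{p_j}V)&&\text{for all }j,\label{a1}\\
&C_j\cup\{b\}\rhd_{p_j}V&&\text{for all }j\text{ and all }b\in Z_j,\label{a2}\\
&C_j\rhd_{p_j-1}V&&\text{for all }j,\label{a3}\\
&C_i\cap C_j\rhd_{p_j-1}C_i&&\text{for all }i<j.\label{a4}
\end{align}
Make each $Z_j$ a barrier of cost $p_j$. The only barriers contained in $Z_i\cup Z_j$ are $Z_i$ and $Z_j$. So the system refutes the atoms in~(\ref{a1}) and none of the others. By Lemma~\ref{one per barrier}, the formula is satisfiable.

Consider any model. By~(\ref{a1}), there are $s_j$ with $\|s_j\|\le p_j$ and an $s_j$-stable set $D_j$ that contains $C_j$ but not all of $V$. By~(\ref{a2}) and Lemma~\ref{stable}, $D_j\cap V=C_j$. Let $E_j=\mathcal A\setminus D_j$. Stability does not depend on the spending inside $D_j$, so we can assume that $s_j$ vanishes there. By~(\ref{a3}),
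$$s_j(E_j)>p_j-1=2^j-2.$$

For $i<j$, let $s$ agree with $s_i$ on $E_i$ and with $s_j$ elsewhere. Since $w$ is non-negative, $D_i\cap D_j$ is $s$-stable. This set contains $C_i\cap C_j$ and is disjoint from the non-empty subset $Z_j\setminus Z_i$ of $C_i$. By~(\ref{a4}),
$$p_j-1<\|s\|\le p_i+p_j-s_j(E_i).$$
Thus $s_j(E_i)<2^i$. Summing over $i<j$, we get
$$s_j(E_1\cup\dots\cup E_{j-1})\le2^j-2<s_j(E_j).$$
Hence each $E_j$ contains an agent that belongs to no earlier set $E_i$. The model therefore has at least $m$ agents, of which $n$ are named.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have measured how far the completeness theorems of Naumov and Tao survive a limit on the number of auxiliary agents. For formulas about $n\ge4$ agents, the promotional axioms are incomplete for the class of networks with fewer than $\binom n{\lfloor n/2\rfloor}$ auxiliary agents, and they are complete once $O(n^{22}2^n)$ are allowed. For the preventive axioms and formulas whose budgets have a bounded number of orders, the corresponding threshold is $\Theta(2^{n/2})$. It is still $2^{n/2+o(n)}$ if $2^{o(n)}$ orders are allowed.

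Two gaps remain. The first is the polynomial factor between Theorems~\ref{promotional lower} and~\ref{compression}. The second concerns preventive formulas with no restriction on the budgets, for which our results place the threshold between $2^{n/2}-n$ and $2^n-1$.

\end{document}
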